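# How few Fourier samples determine a spline with unknown knots?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many exact Fourier samples are required to recover real spline functions with unknown simple knots in a known interval. A univariate spline of order $m$ with $N$ terms is determined by $N+\lceil m/2\rceil$ equidistant samples, and by no smaller fixed set of frequencies. For tensor product splines of fixed order in $d\ge2$ variables with $N^d$ terms, the minimal number is $\frac{d+1}{2}N^d$ for predetermined samples on the Nyquist lattice, $N^d$ for arbitrary predetermined frequencies, and $\frac12N^d$ for adaptively chosen samples, in each case up to $\mathcal O(N^{d-1})$. In particular, for large $N$ no subset of the Nyquist lattice attains the bivariate count stated in the 2012 preprint of Plonka and Wischerhoff. For real point masses on an unknown grid with odd side lengths we find the minimal number of predetermined Nyquist lattice samples exactly.

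**Key words.** sparse Fourier reconstruction, free knots, tensor product splines, Prony method, lower bounds

**AMS Subject classifications.** 41A15, 41A63, 42B10, 94A12, 94A20

## 1 Introduction

A piecewise polynomial signal or image with unknown breakpoints depends on finitely many parameters, and one expects finitely many values of its Fourier transform to determine it. This is a basic example in the sampling theory of signals with finite rate of innovation, [14]. We ask how far the number of samples can be reduced.

Plonka and Wischerhoff [10] used the Prony method to recover a real spline of order $m$ with $N$ terms from the $N+m$ samples $\widehat f(\ell h)$, $\ell=1,\dots,N+m$, provided that all knots lie in $(-\pi/h,\pi/h)$. We call $h\mathbb Z^d$ the Nyquist lattice for this range of knots. For bivariate tensor product splines with $n_1\times n_2$ knots, Theorem 4.1 of their preprint states that $n_1n_2$ lattice samples suffice. Its proof uses conjugate symmetry for sums with complex coefficients, and we give a counterexample in Section 5. The argument becomes correct if a second quadrant is sampled. This gives $2n_1n_2$ samples, or $2^{d-1}n_1\cdots n_d$ in $d$ variables. We take this count as the benchmark. To our recollection the doubled count also appears in later work of these authors, cf. [15], and we claim no credit for it.

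Subsequent work has mainly concerned point masses in arbitrary position. Sauer [12] and Diederichs, Kolountzakis and Papageorgiou [3] showed that $\mathcal O(P\log^{d-1}P)$ predetermined lattice samples determine $P$ point masses. Cuyt and Lee [2] recover them from $(d+1)P$ samples if no projections collide, and treat collisions adaptively. For univariate splines and power moments, the number of data can be matched to the number of parameters, see [8, 13]. There the compact support supplies $m$ vanishing moments of the $m$-th derivative, whereas it supplies only one vanishing Fourier sample. We are not aware of earlier sharp counts for Fourier samples of splines of higher order, or of tensor product splines.

In the univariate case we show that exactly $N+\lceil m/2\rceil$ predetermined samples are needed. In $d\ge2$ variables, for fixed orders and $N$ terms per axis, the answer depends on how the samples may be chosen.

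| Choice of samples | Minimal number, up to $\mathcal O(N^{d-1})$ |
|---|---|
| predetermined, on the Nyquist lattice | $\frac{d+1}{2}N^d$ |
| predetermined, arbitrary frequencies | $N^d$ |
| adaptive and deterministic, on or off the lattice | $\frac12N^d$ |

The first line is our main result. It lowers the factor $2^{d-1}$ to $(d+1)/2$ and shows that nothing better is possible, however scattered the samples are. The lower bound does not come from a parameter count, since the knots contribute only $\mathcal O(N)$ parameters. It is caused by aliasing between a uniform grid and its shifts by half a mesh width. We also show that a loss against the second line persists on every lattice $h'\mathbb Z^d$ whose density is between one and two times the Nyquist density (two excluded), and that the loss tends to zero as the density grows. All results concern exact data.

Section 2 collects two facts on exponential sums. Section 3 treats univariate splines. In Section 4 we prove the lower and upper bounds for tensor products. Section 5 contains examples.

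## 2 Exponential sums

We write $\widehat f(\omega)=\int f(x)\,\mathrm e^{-\mathrm i\omega\cdot x}\,\mathrm dx$, and likewise for measures. A sample is one complex number $\widehat f(\omega)$. For real $f$ it also yields $\widehat f(-\omega)=\overline{\widehat f(\omega)}$. By rescaling the variables we always take the step size $h=1$.

**Lemma 2.1** *Let $y(\ell)=\sum_{j=1}^t\gamma_jz_j^\ell$ with distinct $z_j\ne0$, with $\gamma_j\neq0$ and $0\le t\le n$. A polynomial $p(z)=\sum_r p_rz^r$ satisfies $\sum_rp_r\,y(\ell+r)=0$ for $n$ consecutive integers $\ell$ if and only if it vanishes at $z_1,\dots,z_t$.*

**Proof:** The sum equals $\sum_j\gamma_jp(z_j)z_j^\ell$, and the corresponding Vandermonde matrix has rank $t$. ■

Hence $2n$ consecutive values of $y$ determine the $z_j$, as the zeros of the monic solution $p$ of least degree. This is the Prony method.

Now let $\mu$ be a measure on a grid $A_1\times\dots\times A_d\subset(-\pi,\pi)^d$ with $|A_k|\le n_k$, and let $\Gamma\subset\mathbb Z^d$ be a box with at least $n_k$ points in direction $k$. A Kronecker product of injective Vandermonde matrices is injective. Therefore:

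**(A)** If the grid is known, then $\widehat\mu|_\Gamma$ determines $\mu$.

Fixing all coordinates $\ell'$ of $\ell$ except $\ell_k$, we obtain a *row* in direction $k$,
$$\ell_k\mapsto\widehat\mu(\ell)=\sum_{a\in A_k}\widehat{\mu_a}(\ell')\,\mathrm e^{-\mathrm i\ell_ka},$$
where $\mu_a$ is the slice of $\mu$ at $x_k=a$. We call $a$ *active* if $\mu_a\ne0$, and *visible* in the row if $\widehat{\mu_a}(\ell')\ne0$. Applying (A) to $\mu_a$ gives:

**(B)** Every active $a\in A_k$ is visible in some row in direction $k$ that meets $\Gamma$.

Such row-by-row arguments are standard, see [3, 10]. We also need an estimate for zeros. Its univariate case is classical, see [11, Part III].

**Lemma 2.2** *Let $G(\omega)=\sum_{y\in Y}\gamma_y\mathrm e^{-\mathrm i\omega\cdot y}\not\equiv0$, where $Y\subset[-\sigma\pi,\sigma\pi]^d$ and each coordinate takes at most $t$ values on $Y$. Let $L\in\mathbb N$ with $\sigma+t/L<1$. Then $G$ is non-zero on at least a fraction $(1-\sigma-t/L)^d$ of $\{0,\dots,L-1\}^d$.*

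**Proof:** Let $d=1$. Choose $\alpha\in(-\frac12,0)$ and $\beta\in(L-1,L-\frac12)$ such that the entire function $G$ has no zero with real part $\alpha$ or $\beta$. We apply the argument principle to $[\alpha,\beta]+\mathrm i[-H,H]$.

On a vertical side, $\operatorname{Re}G$ or $\operatorname{Im}G$ is a non-trivial real combination of at most $t$ real exponentials, and so has at most $t-1$ zeros. Thus $\arg G$ changes by at most $\pi t$ on each vertical side. On the horizontal sides the terms with extreme $y$ dominate as $H\to\infty$. Together these sides contribute at most $2\pi\sigma L+o(1)$. Hence $G$ has at most $\sigma L+t$ zeros in $[0,L-1]$.

For $d>1$ write $G=\sum_aG_a(\omega')\mathrm e^{-\mathrm i\omega_da}$ and choose $a$ with $G_a\not\equiv0$. Apply induction to $G_a$, and then the univariate result for every $\omega'$ with $G_a(\omega')\ne0$. ■

## 3 One-dimensional functions

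Let $m\ge1$ and consider
$$f(x)=\sum_{j=1}^Nc_jB_j^m(x),\qquad c_j\in\mathbb R,\tag{3.1}$$
where $B_j^m$ is the B-spline of order $m$ with knots $T_j,\dots,T_{j+m}$, and $-\pi<T_1<\dots<T_{N+m}<\pi$. The $B_j^m$ are linearly independent. The distributional derivative $(B_j^m)^{(m)}$ is a combination of the Dirac measures at $T_j,\dots,T_{j+m}$ with non-zero weights, see [1].

We replace the Prony method by a count of sign changes, a classical device from the theory of Chebyshev systems, [7].

**Lemma 3.1** *Let $g\ne0$ be a real function with compact support such that $g^{(m)}$ is a combination of at most $t$ Dirac measures in $(-\pi,\pi)$. Then $\widehat g(\ell)\neq0$ for some integer $\ell$ with $1\le\ell\le\lceil(t-m)/2\rceil$.*

**Proof:** The functions $g,\dots,g^{(m-1)}$ are non-zero piecewise polynomials with support in $(-\pi,\pi)$. We take them right-continuous. Let $W(u)$ be the number of sign changes of $u$, where for $u=g^{(m)}$ we count sign changes of the sequence of weights. Thus $W(g^{(m)})\le t-1$.

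Suppose that $u=g^{(j)}$, $j<m$, takes non-zero values of alternating sign at $x_0<\dots<x_s$. Then $u'$ gives non-zero masses of alternating sign to the $s+2$ intervals
$$(-\infty,x_0],\ (x_0,x_1],\ \dots,\ (x_s,\infty).$$
Hence $W(u')\ge W(u)+1$, and it follows that $r:=W(g')\le t-m$.

Choose $y_1<\dots<y_r$ in $(-\pi,\pi)$ separating the signs of $g'$. For $m=1$ take them strictly between the point masses. Let $\varepsilon\in\{0,1\}$ have the parity of $r$, and put
$$\tau(x):=\Big(\cos\frac x2\Big)^{\varepsilon}\prod_{j=1}^r\sin\frac{x-y_j}2 .$$
This is a trigonometric polynomial of degree at most $\lceil r/2\rceil$, and on $(-\pi,\pi)$ it has the sign of $\prod_j(x-y_j)$. So $\tau g'$ is non-zero and of one sign, and its integral does not vanish. Therefore $\mathrm i\ell\,\widehat g(\ell)\ne0$ for some $|\ell|\le\lceil r/2\rceil$. Clearly $\ell\ne0$, and by conjugate symmetry we may take $\ell>0$. ■

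**Theorem 3.2** *Let $N,m\geq1$. The samples $\widehat f(\ell)$, $\ell=1,\dots,N+\lceil m/2\rceil$, determine $f$ among all functions of the form (3.1). No set of fewer real frequencies has this property for all such $f$.*

**Proof:** For the first claim apply Lemma 3.1 with $t=2(N+m)$ to the difference of two such functions.

For the second claim consider the parameters $(T,c)\in\mathbb R^{2N+m}$ for which all $N+m$ weights of $f^{(m)}$ are non-zero. They form a non-empty open set, and on this set $f$ determines $(T,c)$. If $s$ samples determine $f$, we obtain a continuous injection of this set into $\mathbb R^{2s}$. Invariance of domain gives $2s\ge2N+m$. ■

**Remark 3.3** The count $N+m$ of [10] is thus optimal for step functions only. For $m\ge2$ the last $\lfloor m/2\rfloor$ samples are redundant. Theorem 3.2 is a uniqueness statement, and we do not have an algorithm of Prony type that works without these samples.

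## 4 Multivariate functions

Let $N_1,\dots,N_d\ge1$ and orders $m_1,\dots,m_d\ge1$ be given, and put
$$n_k:=N_k+m_k,\qquad P:=N_1\cdots N_d,\qquad Q:=n_1\cdots n_d .$$
For $0<\rho\le1$ let $\mathcal F(\rho)$ be the class of all functions
$$f(x)=\sum_{j_1=1}^{N_1}\cdots\sum_{j_d=1}^{N_d}c_{j_1,\dots,j_d}\prod_{k=1}^dB^{m_k}_{k,j_k}(x_k)\tag{4.1}$$
with real, possibly vanishing coefficients. The B-splines in direction $k$ belong to unknown knots
$$-\rho\pi<T_{k,1}<\dots<T_{k,n_k}<\rho\pi.$$
The case $\rho=1$ is the setting of [10]. For $\rho<1$ the lattice $\mathbb Z^d$ has $\rho^{-d}$ times the Nyquist density.

We also admit the case $m=0$, in which all $m_k$ vanish and $B^0_{k,j}$ is the Dirac measure at $T_{k,j}$. It covers translates of a known function along an unknown grid, provided that the Fourier transform of this function has no zeros.

In all cases $\mu_f:=\partial_1^{m_1}\cdots\partial_d^{m_d}f$ is a real measure on the grid of knots, and
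$$\widehat{\mu_f}(\omega)=\prod_{k=1}^d(\mathrm i\omega_k)^{m_k}\,\widehat f(\omega).\tag{4.2}$$
So $\mu_f$ determines $f$. In particular, the $P$-dimensional spaces belonging to two disjoint grids intersect only in $0$.

A finite set $S\subset\mathbb R^d$ is *determining* for $\mathcal F(\rho)$ if $f\mapsto\widehat f|_S$ is injective on this class. Let $s(\rho)$ be the least size of a determining subset of $\mathbb Z^d$. Let $s_{\rm free}$ be the least size of a determining subset of $\mathbb R^d$. By scaling, $s_{\rm free}$ does not depend on $\rho$.

### 4.1 A lower bound for lattice samples

**Theorem 4.1** *Let $0<\rho\le1$, $M_k:=\lceil n_k/\rho\rceil$ and $M:=M_1\cdots M_d$. Then*
$$s(\rho)\ge\frac{d+1}2M-(2^d-1)(M-P),\tag{4.3}$$
$$s(\rho)\ge P+(1-2^{1-d})\Big(P-\frac M2\Big).\tag{4.4}$$
*If $m=0$ and all $N_k$ are odd, then $s(1)\ge(d+1)(P+1)/2$.*

**Proof:** Let $S\subset\mathbb Z^d$ be determining, and put $\Omega:=S\cup(-S)$. Let $V$ be the space of functions (4.1) with the uniform knots
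$$T_{k,j}=-\rho\pi+\frac{2\pi}{M_k}\Big(j-\frac34\Big),\qquad j=1,\dots,n_k .$$
For $v\in\{0,1\}^d\setminus\{0\}$ let $V_v$ be obtained by translating $V$ by $(\pi v_1/M_1,\dots,\pi v_d/M_d)$. The translated knots still lie in $(-\rho\pi,\rho\pi)$, and the two grids are disjoint. So $V+V_v$ has dimension $2P$.

Since $S$ is determining, no non-zero $F\in V+V_v$ has $\widehat F|_\Omega=0$. The same holds for complex coefficients: as $\Omega=-\Omega$, the condition $\widehat F|_\Omega=0$ passes to $\operatorname{Re}F$ and $\operatorname{Im}F$.

We split $\mathbb Z^d$ into the $M$ residue classes $C$ modulo $M_1\mathbb Z\times\dots\times M_d\mathbb Z$. Fix a representative $r$ of $C$ and write $\ell\in C$ as
$$\ell=r+(M_1w_1,\dots,M_dw_d),\qquad w=w(\ell)\in\mathbb Z^d.$$
The basis functions of $V$ are translates of the first one, $B$, by multiples of $2\pi/M_k$ in direction $k$. The phase factors of these translations are constant on $C$. The further translation leading to $V_v$ contributes a constant times $(-1)^{w\cdot v}$. Hence
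$$\widehat F(\ell)=\widehat B(\ell)\big(\alpha_C(F)+(-1)^{w(\ell)\cdot v}\beta_C(F)\big),\qquad\ell\in C,$$
with linear forms $\alpha_C,\beta_C$ on the complexification of $V+V_v$.

Let $\kappa(C,v)\in\{0,1,2\}$ be the number of values of $w(\ell)\cdot v \bmod 2$ on $C\cap\Omega$. Then $\kappa(C,v)$ linear equations suffice to make $\widehat F$ vanish on $C\cap\Omega$. Consequently
$$\sum_C\kappa(C,v)\ge2P\qquad\text{for every }v\neq0.\tag{4.5}$$

We now average over $v$. If $t:=|C\cap\Omega|\ge1$, then $\kappa(C,v)=1$ whenever $v$ solves a system of $t-1$ homogeneous linear equations modulo 2. This system has at least $2^{d+1-t}-1$ non-zero solutions. So the mean $\bar\kappa(C)$ over the $2^d-1$ vectors $v$ satisfies
$$\bar\kappa(C)\le\varphi(t):=2-\frac{2^{d+1-t}-1}{2^d-1}.$$
The function $\varphi$ is concave. At all integers it therefore lies on or below its secant through $t=d,\,d+1$, and also its secant through $t=1,2$. Thus
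$$\bar\kappa(C)\le2-\frac{d+1-t}{2^d-1},\qquad\bar\kappa(C)\le1+\frac{2^{d-1}(t-1)}{2^d-1}.$$
Both inequalities also hold for $t=0$, where $\bar\kappa(C)=0$ and the right sides are non-negative. Summing over $C$ and using (4.5), we find
$$2P\le2M-\frac{(d+1)M-|\Omega|}{2^d-1},\qquad 2P\le M+\frac{2^{d-1}(|\Omega|-M)}{2^d-1}.$$
With $|\Omega|\le2|S|$ this gives (4.3) and (4.4).

Finally let $m=0$ and $\rho=1$. Then $M=P$, and (4.5) forces $\kappa(C,v)=2$ for all $C$ and all $v\ne0$. So $w$ takes at least $d+1$ values modulo 2 on each set $C\cap\Omega$. If all $N_k$ are odd, the non-zero classes form $(P-1)/2$ pairs $\{C,-C\}$, and each pair contains at least $d+1$ points of $S$. In the zero class we take $r=0$. There $w(-\ell)\equiv w(\ell)\bmod2$, so this class also contains at least $d+1$ points of $S$. ■

**Remark 4.2** The proof uses only uniform knot sequences. The bounds therefore remain valid if the knots are known to be equispaced with spacings $2\pi/M_k$ and only their offset is unknown.

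### 4.2 A matching set of lattice samples

We sample a central box and prolong it in each coordinate direction.

**Theorem 4.3**

*(a) Let all $m_k\ge1$, and put $a_k:=\lceil N_k/2\rceil$, $b_k:=N_k+\lceil m_k/2\rceil$. Let $S$ consist of all $\ell\in\mathbb Z^d$ with $\ell_1>0$ such that $1\le|\ell_k|\le b_k$ for all $k$, and $|\ell_k|>a_k$ for at most one $k$. Then $S$ is determining for $\mathcal F(1)$. Hence*
$$s(1)\le2^{d-1}a_1\cdots a_d\Big(1+\sum_{k=1}^d\frac{b_k-a_k}{a_k}\Big).\tag{4.6}$$

*(b) If $m=0$ and all $N_k$ are odd, then $s(1)=(d+1)(P+1)/2$.*

**Proof:** (a) Let $f\in V_1\otimes\dots\otimes V_d$ and $\tilde f\in\tilde V_1\otimes\dots\otimes\tilde V_d$ have the same samples on $S$. Here $V_k$ and $\tilde V_k$ are the univariate spline spaces for the respective knots. The samples also agree on $S\cup(-S)$, and this set is invariant under sign changes of single coordinates.

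Let $\Psi_k:=\{\cos\ell x,\ \sin\ell x:1\le\ell\le a_k\}$. By Lemma 3.1 with $t=n_k$, the integrals against the functions in $\Psi_k$ separate the elements of $V_k$. So they span the dual space of $V_k$, and likewise that of $\tilde V_k$.

Fix $k$, choose $\psi_j\in\Psi_j$ for all $j\ne k$, and put
$$u(x_k):=\int f(x)\prod_{j\ne k}\psi_j(x_j)\,\mathrm dx_j\ \in V_k .$$
Define $\tilde u\in\tilde V_k$ in the same way. The values $\widehat u(1),\dots,\widehat u(b_k)$ are fixed linear combinations of samples of $f$ on $S\cup(-S)$. Hence $u=\tilde u$ by Theorem 3.2.

Let $U_k\subset V_k\cap\tilde V_k$ be the span of all these functions $u$. The products of the $\psi_j$ span the dual of $\bigotimes_{j\neq k}V_j$, so
$$f\in V_1\otimes\dots\otimes U_k\otimes\dots\otimes V_d.$$
Intersecting over $k$ gives $f\in U_1\otimes\dots\otimes U_d$, and the same holds for $\tilde f$. Thus $f-\tilde f\in V_1\otimes\dots\otimes V_d$. This difference is annihilated by all products $\psi_1\cdots\psi_d$ with $\psi_k\in\Psi_k$, and so it vanishes.

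(b) By Theorem 4.1 it remains to construct a determining set of this size. Let $\Gamma:=\{\ell:|\ell_k|\le(N_k-1)/2\text{ for all }k\}$. By conjugate symmetry, $(P+1)/2$ samples give $\widehat f|_\Gamma$.

Fix $k$ and consider the $P/N_k$ rows in direction $k$ that meet $\Gamma$. From each pair of rows $\pm\ell'\ne0$ choose one, and extend it to $-N_k<\ell_k\le N_k$. Extend the row $\ell'=0$ up to $\ell_k=N_k$. This costs
$$\frac{P/N_k-1}{2}\,N_k+\frac{N_k+1}2=\frac{P+1}2$$
samples. By conjugate symmetry, each of the rows is now known at $2N_k$ consecutive points. The Prony method and (B) give all active knots in direction $k$. After doing this for $k=1,\dots,d$, we obtain $f$ from (A). ■

**Remark 4.4** For $m=0$, $\rho=1$ and complex coefficients, the minimal number of lattice samples is exactly $(d+1)P$, for all $N_1,\dots,N_d$. The proof of Theorem 4.1 with $\Omega:=S$ gives $d+1$ points in each of the $P$ residue classes. Conversely, by (A) and (B), it suffices to sample an $N_1\times\dots\times N_d$ box and one adjacent copy of it in each direction.

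### 4.3 Finer lattices and arbitrary frequencies

We now show that the factor $(d+1)/2$ disappears on fine lattices. One set of samples has to serve all pairs of grids, and almost every sample has to contribute two real conditions. We choose the samples one at a time and keep track of the pairs of grids that are not yet resolved. The use of degree bounds for constructing test sets goes back to Heintz and Schnorr [5].

We need Bézout's inequality in the following form, see [4]. Let $Z\subset\mathbb C^\nu$ be an irreducible variety, and let $p$ be a polynomial that does not vanish identically on $Z$. Then the irreducible components of $Z\cap\{p=0\}$, if there are any, have dimension $\dim Z-1$, and their degrees sum to at most $\deg p\cdot\deg Z$.

**Theorem 4.5** *Put $n:=\max_kn_k$ and $\nu:=2\sum_kn_k$. Let $\rho>0$ and $L\in\mathbb N$ satisfy $2\rho+(2n+1)^2/L<1$, and set*
$$q:=\Big(1-2\rho-\frac{(2n+1)^2}L\Big)^d,\qquad\Delta:=4dLQ .$$
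*Suppose that $K\in\mathbb N$ and $\lambda,R\ge1$ satisfy*
$$(\Delta R)^\nu\,\lambda^Q\Big(1-q+\frac q\lambda+\frac1R\Big)^K<1.\tag{4.7}$$
*Then $\Lambda:=\{0,\dots,L-1\}^d$ contains a determining set for $\mathcal F(\rho)$ with at most $K$ points.*

**Proof:** Let $\Theta$ be the set of all pairs $\theta$ of admissible knot systems. Replacing each knot $T$ by $\mathrm e^{-\mathrm iT}$, we regard $\Theta$ as a subset of $\mathbb C^\nu$. Let $X(\theta)$ be the union of the two grids, so that $|X(\theta)|\le2Q$.

For a finite list $S$ of frequencies, form the matrix with columns indexed by $x\in X(\theta)$ and with the two rows $(\mathrm e^{-\mathrm i\omega\cdot x})_x$ and $(\mathrm e^{\mathrm i\omega\cdot x})_x$ for each $\omega\in S$. We say that $S$ *resolves* $\theta$ if this matrix has full column rank. By (4.2), a list that resolves all $\theta\in\Theta$ is determining. Let $e(\theta,S)$ be the least number of frequencies from $\mathbb R^d$ that must be appended to $S$ in order to resolve $\theta$.

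*Step 1: We have $e(\theta,\emptyset)\le Q$.* Choose $u\in\mathbb R^d$ such that the numbers $\mathrm e^{-\mathrm iu\cdot x}$, $x\in X(\theta)$, are distinct. The frequencies $\pm(j-\frac12)u$, $j=1,\dots,Q$, form an arithmetic progression of length $2Q$. Up to column factors and the order of the rows we obtain a Vandermonde matrix of full column rank.

*Step 2: If $e(\theta,S)\le r$ with $r\ge1$, then $e(\theta,S\cup\{\ell\})\le r-1$ for at least a fraction $q$ of all $\ell\in\Lambda$.* Append $\omega_1,\dots,\omega_r$ so that $\theta$ is resolved, and choose a non-zero minor of size $|X(\theta)|$. Regard it as a function of $\omega_1$. At most two rows depend on $\omega_1$, one with each sign. So the minor is a non-zero exponential sum with exponents in $X_0-X_0$, where $X_0:=X(\theta)\cup\{0\}$. The claim follows from Lemma 2.2 with $\sigma=2\rho$ and $t=(2n+1)^2$.

Repeated use of Step 2 shows that the appended frequencies can always be taken from $\Lambda$.

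*Step 3: Covers.* For a list $S$ in $\Lambda$, a *cover* is a finite family of triples $(E,Z,r)$ with the following properties:

- $Z\subset\mathbb C^\nu$ is an irreducible variety and $\emptyset\neq E\subset\Theta\cap Z$;
- $r\ge1$ is an integer and $e(\theta,S)\le r$ for all $\theta\in E$;
- every $\theta\in\Theta$ not resolved by $S$ lies in one of the sets $E$.

We give a triple the weight $\deg Z\cdot(\Delta R)^{\dim Z}\lambda^r\ge1$. By Step 1, the single triple $(\Theta,\mathbb C^\nu,Q)$ is a cover for the empty list. Its weight is $(\Delta R)^\nu\lambda^Q$.

*Step 4: Appending one sample.* Let a cover for $S$ be given. For each triple fix $\theta^*\in E$ with $|X(\theta^*)|$ maximal. Call $\ell\in\Lambda$ *good* for this triple if $e(\theta^*,S\cup\{\ell\})\le r-1$. We construct a cover for $S\cup\{\ell\}$. If $\ell$ is not good for a triple, we keep the triple.

If $\ell$ is good, append $r-1$ further points of $\Lambda$ that resolve $\theta^*$, and choose a non-zero minor of size $|X(\theta^*)|$. Label each of its columns by one of the two grids and the index of the point in that grid. The minor then becomes a Laurent polynomial on $\mathbb C^\nu$. Each column involves $d$ variables, with exponents between $-L$ and $L$. Multiplying each column by the $L$-th powers of its variables, we obtain a polynomial $p$ with
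$$\deg p\le2dL\cdot2Q=\Delta,\qquad p(\theta^*)\ne0.$$
If $\theta\in E$ and $p(\theta)\ne0$, then the matrix for $\theta$ and the same frequencies has rank at least $|X(\theta^*)|\ge|X(\theta)|$. Hence $e(\theta,S\cup\{\ell\})\le r-1$.

We may therefore replace $(E,Z,r)$ by $(E\setminus\{p=0\},Z,r-1)$ and the triples $(E\cap Z',Z',r)$, where $Z'$ runs through the components of $Z\cap\{p=0\}$. Triples with empty first entry or with last entry $0$ are omitted. By Bézout's inequality, the new triples together have at most $1/\lambda+1/R$ times the old weight.

By Step 2, at least a fraction $q$ of all $\ell\in\Lambda$ is good for any given triple. Averaging over $\Lambda$, we find an $\ell$ for which the total weight is multiplied by at most $1-q+q/\lambda+1/R$.

After $K$ such steps the total weight is less than 1 by (4.7). So the cover is empty, and all $\theta$ are resolved. ■

**Corollary 4.6**

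*(a) We always have $P\le s_{\rm free}\le Q+4\sum_kn_k+1$.*

*(b) Fix $d\ge2$, the orders, and $0<\rho<\frac12$. For $N_1=\dots=N_d=N\to\infty$ we have $\limsup s(\rho)/N^d\le(1-2\rho)^{-d}$.*

**Proof:** (a) The lower bound is the usual dimension count for unions of subspaces, [9]. The sampling map into $\mathbb R^{2|S|}$ must be injective on the $2P$-dimensional sum of the spaces belonging to two disjoint grids.

For the upper bound let $\lambda\geq2$ be an integer and put
$$R:=\lambda,\qquad\rho:=\frac1{4d\lambda},\qquad L:=2d(2n+1)^2\lambda,\qquad K:=Q+2\nu+1.$$
Then $q\ge1-1/\lambda$, so the bracket in (4.7) is at most $3/\lambda$. For $\lambda\to\infty$ we have $\Delta=\mathcal O(\lambda)$, and the left side of (4.7) is $\mathcal O(\lambda^{2\nu+Q-K})=\mathcal O(1/\lambda)$. Hence $s_{\rm free}\le s(\rho)\le K$ for large $\lambda$.

(b) Take $L:=n^3$, $R:=n$ and $\lambda:=\mathrm e^\eta$ with fixed $\eta>0$. Then $q\to(1-2\rho)^d$. Since $d\ge2$, we have $\nu\log(\Delta R)=\mathcal O(N\log N)=o(Q)$. The logarithm of the left side of (4.7) is at most
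$$o(Q)+\eta Q-K\big(q(1-\mathrm e^{-\eta})-1/n\big).$$
It is negative for a suitable $K=\big(\frac{\eta}{1-\mathrm e^{-\eta}}(1-2\rho)^{-d}+o(1)\big)Q$. Now use $Q/N^d\to1$ and let $\eta\to0$. ■

### 4.4 Adaptive samples

Let $s_{\rm ad}$ be the least worst-case number of samples used by a deterministic method that recovers every $f\in\mathcal F(1)$, where each frequency in $\mathbb Z^d$ may depend on the previous samples. The following algorithm filters out the knots already found and spends at most one extra sample on each new knot. It is a Prony method with early termination, cf. [6]. Here the bound $n_k$ makes the stopping rule exact.

**Algorithm 4.7**

**Input:** *the numbers $N_k$, $m_k$, and access to $\widehat f$ on $\mathbb Z^d$.*

1. *Using (4.2) and conjugate symmetry, obtain $\widehat{\mu_f}$ on $\Gamma:=\{\ell:|\ell_k|\le\lfloor n_k/2\rfloor\text{ for all }k\}$.*
2. *For $k=1,\dots,d$ put $E_k:=\emptyset$ and $\ell_0:=-\lfloor n_k/2\rfloor$. Treat each row $y$ of $\widehat{\mu_f}$ in direction $k$ that meets $\Gamma$ as follows. For $t=0,1,\dots$ test whether there is a monic polynomial $p$ of degree $t$ such that the coefficients $g_r$ of $p(z)\prod_{a\in E_k}(z-\mathrm e^{-\mathrm ia})$ satisfy*
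$$\sum_rg_r\,y(\ell+r)=0,\qquad\ell_0\le\ell<\ell_0+n_k-|E_k| .$$
*Take new samples only when they are needed. At the first success, add to $E_k$ all $a\in(-\pi,\pi)$ with $p(\mathrm e^{-\mathrm ia})=0$, and go to the next row.*
3. *Compute the weights of $\mu_f$ on $E_1\times\dots\times E_d$ from $\widehat{\mu_f}|_\Gamma$. Integrate $m_k$ times from $-\infty$ in each direction $k$.*

**Output:** *the function $f$.*

**Theorem 4.8** *Algorithm 4.7 recovers every $f\in\mathcal F(1)$, and*
$$\frac P2\le s_{\rm ad}\le\frac12\Big(1+\prod_{k=1}^d\big(2\lfloor n_k/2\rfloor+1\big)\Big)+\sum_{k=1}^dn_k .$$
*The lower bound also holds if arbitrary real frequencies are allowed.*

**Proof:** Assume inductively that $E_k$ consists of active knots. Filtering a row with $\prod_{a\in E_k}(z-\mathrm e^{-\mathrm ia})$ leaves an exponential sum whose terms belong exactly to the visible knots outside $E_k$. Their number $t_0$ is at most $n_k-|E_k|$. By Lemma 2.1 the test first succeeds for $t=t_0$, and $p$ then yields precisely these knots.

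The tests use only $y(\ell_0),\dots,y(\ell_0+n_k-1+t_0)$, of which at most $t_0$ lie outside $\Gamma$. So direction $k$ costs at most $n_k$ extra samples. By (B), all active knots are found, and by (A), step 3 gives $f$. Step 1 needs at most $(|\Gamma|+1)/2$ samples.

For the lower bound, run any method on $f=0$. If it uses fewer than $P/2$ frequencies, then some non-zero function (4.1) on a fixed grid has zero samples at all of them. The method cannot distinguish this function from $0$. ■

Combining (4.3), (4.4), (4.6), Corollary 4.6 and Theorem 4.8, we obtain the results announced in the introduction.

**Corollary 4.9** *Fix $d\ge2$ and orders $m_k\ge1$, and let $N_1=\dots=N_d=N\to\infty$. Then*
$$s(1)=\frac{d+1}2N^d+\mathcal O(N^{d-1}),\qquad s_{\rm free}=N^d+\mathcal O(N^{d-1}),\qquad s_{\rm ad}=\frac12N^d+\mathcal O(N^{d-1}).$$
*For fixed $\rho$ with $2^{-1/d}<\rho\le1$ we have $\liminf s(\rho)/N^d>1$. On the other hand, $\limsup s(\rho)/N^d$ tends to $1$ as $\rho\to0$.*

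**Remark 4.10** We have not determined the asymptotic value of $s(\rho)/N^d$ for fixed $\rho<1$. In particular, we do not know whether it equals 1 for some $\rho>0$.

## 5 Examples

The first example shows the aliasing effect for a single square. Let $d=2$, $N_1=N_2=m_1=m_2=1$, and
$$f_t(x_1,x_2):=\mathbf 1_{[-\pi/2,\pi/2)}(x_1-t)\,\mathbf 1_{[-\pi/2,\pi/2)}(x_2+t),\qquad|t|<\pi/2 .$$
All knots lie in $(-\pi,\pi)$, and for $\ell_1\ell_2\ne0$,
$$\widehat{f_t}(\ell_1,\ell_2)=\mathrm e^{-\mathrm it(\ell_1-\ell_2)}\,\frac{4\sin(\pi\ell_1/2)\sin(\pi\ell_2/2)}{\ell_1\ell_2}.$$
The samples on $\{1,2\}^2$ are $4,0,0,0$ for every $t$. These are the four samples prescribed by Theorem 4.1 of the preprint [10], so that statement fails.

For larger sizes it cannot be repaired by moving the samples within the lattice. For $d=2$, inequality (4.3) reads $s(1)\ge3P-\frac32Q$. This exceeds $Q=n_1n_2$ whenever $P>\frac56Q$, in particular if $N_k\ge11m_k$ for $k=1,2$.

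In the second example we evaluate our bounds for $d=2$, $N_1=N_2=100$ and $m_1=m_2=m$. Table 1 compares them with the benchmark $2n_1n_2$.

| $m$ | $2n_1n_2$ | $s(1)$ | $s_{\rm free}$ | $s_{\rm ad}$ |
|---|---|---|---|---|
| 1 | 20402 | 14699 to 15200 | 10000 to 11010 | 5000 to 5303 |
| 2 | 20808 | 14394 to 15200 | 10000 to 11221 | 5000 to 5509 |
| 4 | 21632 | 13776 to 15400 | 10000 to 11649 | 5000 to 5721 |

Table 1: proved lower and upper bounds for the minimal number of samples.
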